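\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\phiv}{\boldsymbol{\phi}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\db}{\bar d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sparse Linear Representation by Counting Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Jeong and Kim states that, for $M$ exponential in $n$,
some dictionary of $M$ reference signals represents every signal in
the $n$-dimensional unit ball by $k$ terms with squared error at most
$(1+o(1))M^{-2k/n}$. This paper gives a short proof from first
principles that uses neither a sphere covering theorem nor a net. At
each stage of a greedy representation, the hardest residual is a
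vertex of a polytope and is determined by $n$ reference signals, so a
union bound over these vertices handles all signals at once. The proof
applies to every sequence $k=k_n$, whereas the original argument gives
the stated precision only when $k$ is bounded or grows slowly. It
needs only $\log M/(\log n)^2\to\infty$, and a short proof of the
known converse shows that this condition is necessary.
\end{abstract}

\section{Introduction and Main Results}
Consider approximating an $n$-dimensional signal by a linear
combination of $k$ reference signals, selected from a {\em dictionary}
of size $M$. With $k=n$, any basis gives zero error. With $k=1$, the
problem is one of lossy source coding~\cite{Shannon}, and a good
dictionary of exponential size shrinks the squared error by a factor
of about $M^{-2/n}$. One hopes to gain this factor again from every
further term, and Jeong and Kim~\cite{JK} stated a theorem to this
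effect.

Their work leads to three questions:
\begin{enumerate}
\item Can the theorem be proved directly, without the theory of sphere
coverings?
\item Do the small losses made at each term accumulate when $k$ grows
with $n$?
\item How large does the dictionary have to be?
\end{enumerate}
We answer all three by elementary arguments.

To be precise, let $\Cc=\{\phiv(1),\ldots,\phiv(M)\}\subset\Real^n$
with $M\ge n\ge2$, and write $[1:M]=\{1,\ldots,M\}$. The distortion of
a signal $\yv\in\Real^n$ at sparsity $k$ is
\[
d_k(\yv,\Cc)=\min\Bigl\|\yv-\sum_{i=1}^k x_i\phiv(m_i)\Bigr\|^2,
\]
where the norm is Euclidean and the minimum is over $x_i\in\Real$ and
$m_i\in[1:M]$. The worst-case and average-case distortions are
\[
d_k^*(\Cc)=\sup_{\|\yv\|\le1}d_k(\yv,\Cc),\qquad
\db_k(\Cc)=E\,d_k(\Yv,\Cc),
\]
with $\Yv$ uniform in the unit ball. Logarithms are natural, and
$\log0=-\infty$.

Our main result is \cite[Theorem 1]{JK}, with a weaker hypothesis
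allowed.

\begin{theorem}
Let $M=M_n$ satisfy $\liminf_{n\to\infty}(\log M)/n>0$, or merely
\begin{equation}
\frac{\log M}{(\log n)^2}\to\infty. \label{eq:size}
\end{equation}
Then there are dictionaries $\Cc_n$ of sizes $M_n$ such that, for
every sequence $k=k_n$ of positive integers,
\begin{equation}
\limsup_{n\to\infty}
\biggl[\log d_k^*(\Cc_n)+\frac{2k\log M}{n}\biggr]\le0.
\label{eq:main}
\end{equation}
In particular, under the first hypothesis, $d_k^*(\Cc_n)\to0$ whenever
$k\to\infty$.
\end{theorem}
\medskip

The entire proof is in Section II. We draw the dictionary at random
and select terms greedily, keeping the residual orthogonal to the
terms already selected. After $j$ selections the residual lies in a
space of dimension $n-j$. The worst direction in that space is
determined by $n-j$ further reference signals and their signs. Each
stage therefore has at most $M^n$ directions to test, and each of them
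is independent of the other $M-n$ reference signals. The drop in
dimension also keeps the losses from accumulating.

The converse is essentially due to Fletcher {\it et al.}~\cite{FRGR}.
The following finite version gives \cite[Theorem 2]{JK} as
$n\to\infty$.

\begin{theorem}
For $1\le k<n$, every dictionary $\Cc$ of size $M$ satisfies
\[
\log\db_k(\Cc)+\frac{2\log\binom Mk}{n-k}+c_n
\ge-\log\Bigl(1+\frac2n\Bigr),
\]
where $c_n=\log\frac n{n-k}+\frac k{n-k}\log\frac nk$.
\end{theorem}
\medskip

Theorem 2 plays no part in the proof of Theorem 1. We use it to show
that Theorem 1 fails whenever \eqref{eq:size} does.

The earlier worst-case upper bounds rest on sphere covering theorems.
Jeong and Kim~\cite{JK} apply Wyner's covering lemma~\cite{Wyner} to
successive residuals. For $M=e^{nR}$ and any fixed $R_0<R$, this bounds
the bracket in \eqref{eq:main} by $2k(R-R_0)$ for large $n$. That gives
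the last assertion of Theorem 1, but it gives \eqref{eq:main} only for
bounded or sufficiently slowly growing $k$. Mulayoff and
Michaeli~\cite{MM} split the coordinates into $k$ blocks and apply a
covering density bound in each. When $q=n/k\ge3$ is an integer, they
reach distortion $\epsilon^2$ with $O(n\epsilon^{1-q}\sqrt q\log q)$
reference signals, which is enough for \eqref{eq:main} at such $k$.
Their dictionary depends on $k$, and for other $k$ they round $n/k$ up,
at some loss. The usual proofs of the covering theorems themselves
(see, e.g., \cite{Rogers}) place random caps of a slightly reduced
radius, bring in a fine net or packing, and balance its size against
the loss in cap area. The proof below has no such second scale.

Its ingredients have a history. The idea of representing successive
residuals is taken from~\cite{JK} and goes back to matching
pursuit~\cite{MZ}. The selection rule we use is orthogonal least
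squares~\cite{CBL}. Detecting a hole in a random covering through the
few caps that determine it is classical in geometric probability; see
Gilbert~\cite{Gilbert} for the two-dimensional sphere and
B\"urgisser, Cucker, and Lotz~\cite{BCL}, who use integral geometry,
for all dimensions. The same kind of union bound underlies sample
compression in learning theory~\cite{LW}. Our contribution is to
observe that the crudest form of this count, made in the orthogonal
complement of the selected terms, proves all of Theorem 1.

Section II proves Theorem 1. Section III is a digression that explains
why the residual is orthogonalized. Section IV proves Theorem 2 and
the necessity of \eqref{eq:size}.

\section{Successive Orthogonal Representation}
Put $A=4n^2\log M$. We show that, whenever $A<M$, some dictionary $\Cc$
of size $M$ satisfies
\begin{equation}
\log d_k^*(\Cc)+\frac{2k\log M}{n}\le\frac{2(\log A)^2}{\log M}
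\quad\text{for all }k\ge1. \label{eq:finite}
\end{equation}
Under \eqref{eq:size} we have $\log A=o(\sqrt{\log M})$. Hence $A<M$
for large $n$, the right side of \eqref{eq:finite} tends to zero, and
Theorem 1 follows.

\begin{lemma}[Vertex lemma]
Let $N\ge r\ge2$ and $0<t<1$, and let $\uv_1,\ldots,\uv_N$ be
independent uniform unit vectors in $\Real^r$. Except with probability
at most
\[
N^r\exp\bigl(-(N-r)\,t^{r-1}/r\bigr),
\]
every $\zv\in\Real^r$ satisfies
$\min_{m}\min_{x\in\Real}\|\zv-x\uv_m\|\le t\|\zv\|$.
\end{lemma}

\begin{IEEEproof}
Say that a unit vector $\uv$ {\em misses} $\zv$ if
$\min_x\|\zv-x\uv\|>t\|\zv\|$, that is, if
\[
|\langle\zv,\uv\rangle|<\sqrt{1-t^2}\,\|\zv\|.
\]
Call $\zv$ {\em bad} if every $\uv_m$ misses it.

Let $V_r$ be the volume of the unit ball in $\Real^r$. The unit vectors
that do not miss a fixed $\zv\ne0$ form two opposite caps. Each cap
projects onto an $(r-1)$-dimensional ball of radius $t$, so its area is
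at least $V_{r-1}t^{r-1}$. The whole sphere has area
$rV_r\le2rV_{r-1}$, since the ball fits in a cylinder of height $2$. So
a uniform $\uv$ misses $\zv$ with probability at most $1-t^{r-1}/r$.

Almost surely any $r$ of the $\uv_m$ are linearly independent, and then
\[
K=\{\zv:|\langle\zv,\uv_m\rangle|\le1\text{ for all }m\}
\]
is a bounded polytope. On its boundary
$\max_m|\langle\zv,\uv_m\rangle|=1$, so a boundary point is bad exactly
when its norm exceeds $1/\sqrt{1-t^2}$. A bad vector can be scaled to
lie on the boundary, and the norm attains its maximum over $K$ at a
vertex. Thus {\em if any vector is bad, then some vertex is bad.}

Every vertex solves a system
\[
\langle\zv,\uv_m\rangle=\pm1,\qquad m\in T,
\]
for some set $T$ of $r$ indices and some choice of signs. Up to
replacing $\zv$ by $-\zv$, there are $2^{r-1}\binom Nr\le N^r$ such
systems. The solution of a given system, whether or not it is a vertex,
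is nonzero and independent of the $N-r$ vectors with indices outside
$T$. It is therefore bad with probability at most
$(1-t^{r-1}/r)^{N-r}$. The union bound and $1-p\le e^{-p}$ finish the
proof.
\end{IEEEproof}

Now let $\phiv(1),\ldots,\phiv(M)$ be independent uniform unit vectors
in $\Real^n$. Almost surely any $n$ of them form a basis, so
$d_k^*(\Cc)=0$ for $k\ge n$ and we may assume $k<n$. Set
\[
t_j=(A/M)^{1/(n-j)},\qquad 1\le j<n.
\]

Fix $j$ and a set $S\subset[1:M]$ of size $j-1$, and let $H_S$ be the
orthogonal complement of $\{\phiv(m):m\in S\}$. Given these vectors,
the normalized projections of the other reference signals onto $H_S$
are independent and uniform on its unit sphere. Apply the lemma to them
with $r=n-j+1$, $N=M-j+1$, and $t=t_j$. Since $t^{r-1}=A/M$ and
$M>A>2n$, its conclusion fails with probability at most
\[
M^{n-j+1}\exp\Bigl(-\frac{(M-n)A}{nM}\Bigr)\le M^{n-j+1}M^{-2n}.
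\]
There are at most $M^{j-1}$ sets $S$ for each $j$. So with probability
at least $1-nM^{-n}>0$, the conclusion holds for all $j$ and $S$
together. Fix such a dictionary.

Given $\yv$, select reference signals one at a time, each time bringing
their span as close to $\yv$ as possible. Let $\zv_j$ be the component
of $\yv$ orthogonal to the first $j$ selections, with $\zv_0=\yv$. If
$S$ indexes the first $j-1$ selections, then $\zv_{j-1}\in H_S$, so
$\zv_{j-1}$ is within $t_j\|\zv_{j-1}\|$ of a multiple of the projection
of some $\phiv(m)$ onto $H_S$. Selecting this $\phiv(m)$ would put its
projection in the span. Hence $\|\zv_j\|\le t_j\|\zv_{j-1}\|$, and
\[
d_k^*(\Cc)\le(t_1t_2\cdots t_k)^2.
\]

Finally, put $a=n\log A/\log M$, so that
\[
t_j=\bigl(M^{-1/n}\bigr)^{(n-a)/(n-j)}.
\]
Every stage $j\ge a$ has $t_j\le M^{-1/n}$. There are at most $a$
earlier stages, and each has $t_j\le A^{1/n}M^{-1/n}$ because $A<M$.
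Therefore
\[
t_1\cdots t_k\le A^{a/n}M^{-k/n}
=e^{(\log A)^2/\log M}\,M^{-k/n}.
\]
This proves \eqref{eq:finite}, and with it Theorem 1.

\section{Matching Pursuit without Orthogonalization}
The method of~\cite{JK} subtracts one term at a time without
projecting, and uses the resulting inequality
\begin{equation}
d_k^*(\Cc)\le d_1^*(\Cc)^k. \label{eq:power}
\end{equation}
Suppose that $R=(\log M)/n$ stays between two positive constants. The
single case $S=\emptyset$ above gives $d_1^*(\Cc)\le(A/M)^{2/n}$. By
\eqref{eq:power}, the bracket in \eqref{eq:main} is then at most
$2k(\log A)/n$. Thus plain matching pursuit attains \eqref{eq:main} for
$k=o(n/\log n)$, by one application of Lemma 1.

No covering theorem can take \eqref{eq:power} beyond this range. To see
this, let $\Cc$ be any dictionary of size $M$ and put $t^2=d_1^*(\Cc)$.
We claim that, for large $n$,
\begin{equation}
\log d_1^*(\Cc)+2R\ge\frac{\log n-O(1)}{n}. \label{eq:loss}
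\end{equation}
This is clear if $t^2\ge e^{-R}$. Otherwise $1-t^2$ is bounded away from
zero, and the unit sphere is covered by at most $2M$ caps, each of area
at most $V_{n-1}t^{n-1}/\sqrt{1-t^2}$. Since $V_{n-1}/V_n=O(\sqrt n)$,
we get $Mt^{n-1}\ge c\sqrt n$ for a constant $c>0$, and
\eqref{eq:loss} follows on taking logarithms.

In \eqref{eq:power} the loss \eqref{eq:loss} is paid $k$ times. In
Section II a loss is paid only during the first $a=O(\log n)$ stages,
after which the smaller dimension makes up for it.

\section{Lower Bound on the Distortion}
We prove Theorem 2 by summing over subspaces, as in~\cite{AT,MM}, and
using the standard exponential moment bound for an expected maximum.

Let $\Gv$ be a standard Gaussian vector in $\Real^n$. Both $\Gv$ and
$\Yv$ have a uniform direction independent of their length, with
$E\|\Gv\|^2=n$ and $E\|\Yv\|^2=n/(n+2)$. Since $d_k(\cdot,\Cc)$ is
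homogeneous of degree two,
\[
\Delta:=E\,d_k(\Gv,\Cc)=(n+2)\,\db_k(\Cc),
\]
and $\Delta>0$ because $k<n$. Put $\alpha=k/n$ and
$\beta=(n-k)/\Delta$. For each set $S$ of $k$ indices, let $P_S$ be the
orthogonal projection onto a $k$-dimensional subspace containing
$\{\phiv(m):m\in S\}$, and define
\[
Q_S=\tfrac12\bigl(\|\Gv\|^2-\alpha\|P_S\Gv\|^2
-\beta\|\Gv-P_S\Gv\|^2\bigr).
\]
A Gaussian integral gives $Ee^{Q_S}=\alpha^{-k/2}\beta^{-(n-k)/2}$. We
always have $\|P_S\Gv\|\le\|\Gv\|$, and some $S$ has
$\|\Gv-P_S\Gv\|^2\le d_k(\Gv,\Cc)$. Hence
\[
E\max_SQ_S\ge\tfrac12(n-\alpha n-\beta\Delta)=0.
\]
By Jensen's inequality,
\[
1\le\sum_SEe^{Q_S}
=\binom Mk\Bigl(\frac nk\Bigr)^{k/2}
\Bigl(\frac{\Delta}{n-k}\Bigr)^{(n-k)/2}.
\]
Taking logarithms and multiplying by $2/(n-k)$ proves Theorem 2.

Now suppose that \eqref{eq:size} fails, so that $\log M\le C(\log n)^2$
along a subsequence for some $C>0$. Take
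$k=\lceil n/(2C\log n)\rceil$. Then $k/n\to0$, and so $c_n\to0$. Since
$d_k^*\ge\db_k$ and $\binom Mk\le(eM/k)^k$, Theorem 2 shows that any
dictionaries $\Cc_n$ of sizes $M_n$ satisfy
\begin{align*}
&\log d_k^*(\Cc_n)+\frac{2k\log M}{n}\\
&\qquad\ge\frac{2k}{n-k}\Bigl(\log\frac ke-\frac kn\log M\Bigr)-o(1)\\
&\qquad\ge\frac1{2C}-o(1)
\end{align*}
along that subsequence. Thus \eqref{eq:main} can be attained for every
sequence $k_n$ if and only if \eqref{eq:size} holds.

\end{document}
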